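\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ucb}{\textsc{Ucb}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\gauss}{\mathcal{N}}

\title{A Short Proof that UCB Degrades under Extra Information:\\ One Free Sample is One More Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent theorem of Krishnamurthy states that free, unbiased reward samples can increase the expected regret of the Upper Confidence Bound algorithm (\ucb).
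We derive it from an identity with a five-sentence proof: given one free sample of an optimal action, \ucb{} has exactly the regret in $T$ rounds that it would otherwise have in $T+1$ rounds.
It follows that \ucb{} degrades on every instance with a suboptimal action.
The identity concerns the version of \ucb{} used in the original proof, whose logarithm counts samples.
A second short argument covers the version whose logarithm counts rounds.
We also show that the stronger lemma asserted in the original proof fails for two or more free samples.
\end{abstract}

\section{Introduction}

A bandit learner normally pays for what it learns, since it must play an action in order to observe it.
Samples supplied at no cost would therefore seem harmless.
\citet{krishnamurthy} calls an algorithm \emph{non-degrading} if such samples never raise its expected regret at large horizons.
The main result of that paper, its Theorem~1, is that the \ucb{} algorithm of \citet{auer} lacks this property.

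The argument given there compares two runs of \ucb{} on every realization of the rewards.
It uses a case analysis and a contradiction for a weak inequality, and an induction on a family of unlucky realizations for strictness.
This leaves a question:
\begin{quote}
\emph{Can the cost of a free sample simply be computed?}
\end{quote}

It can. \ucb{} begins by spending one round on each action, and the round spent on the optimal action costs nothing.
A free sample of that action removes this round and moves all later rounds forward by one.
The learner thus trades a round without regret at the start for an additional round at the end, in which it may make a mistake.

\subsection{Our Contributions}
We prove the degradation theorem from the definition of \ucb, with no concentration inequality or regret bound.
\begin{itemize}
\item \textbf{A short proof.}
An exact identity (Lemma~\ref{lem:shift}) replaces the comparison of trajectories.
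With a fixed instance and one free sample, regret strictly increases at every horizon $T\ge2$.
The index of \ucb{} has two natural readings when free samples are present, and a separate short argument handles the second (Theorem~\ref{thm:main}).
\item \textbf{Degradation on every instance.}
The identity holds for any number of actions and any reward distributions, so every instance with a suboptimal action is a counterexample (Corollary~\ref{cor:all}).
\item \textbf{One sample is the right number.}
The original proof asserts degradation on two-armed Gaussian instances for any number $s\ge1$ of free samples and all $T>2$.
This is false for every $s\ge2$ (Proposition~\ref{prop:two}).
Our proof of the theorem does not use this complement.
\end{itemize}

\subsection{Related Work}

\paragraph{Degradation of \ucb.}
The closest work is \citet{krishnamurthy}, and we know of no later proof of its theorem.
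We keep its Gaussian instance and its design, with $s=1$, and our events of positive probability are variants of its ``unlucky tapes''.
Our second argument builds on the observation in its Section~3.1 that, without noise, extra samples can only lower an action's index.
The phenomenon had been noticed earlier.
\citet[Section~4.3]{xu} give a noise-free example in which many historical samples of the best action harm short-term performance.
\citet{madhushani} report worse regret bounds when \ucb{} agents share information only about the best action.
Here we compare the regrets themselves, at all horizons, with the amount of free data held fixed.

\paragraph{Historical and auxiliary data.}
\citet{shivaswamy} study \ucb{} with historical samples.
\citet{gur} allow auxiliary samples to arrive at arbitrary times and show that \ucb{} attains the optimal regret rate.
The Artificial Replay wrapper of \citet{banerjee} hands a stored sample to a base algorithm when that algorithm requests the action, so that free samples act as additional rounds.
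They show that this agrees with a full warm start for algorithms satisfying ``independence of irrelevant data''.
\citet{krishnamurthy} uses the same accounting to analyse a meta-algorithm.
Lemma~\ref{lem:shift} is an instance of this idea.
Our observation is that one sample needs neither a wrapper nor an assumption, because the initialization of \ucb{} would have requested it anyway.

\section{Setting and Preliminaries}

An instance consists of $K\ge2$ actions with sub-Gaussian reward distributions $r_i$ and means $\mu_i\in[0,1]$.
Let $\Delta_i=\max_j\mu_j-\mu_i$.
In round $t$ the learner plays an action $a(t)$ and observes an independent sample from $r_{a(t)}$.

\paragraph{Extra information.}
A \emph{design} $\D$ fixes in advance how many free independent samples of each action are revealed before each round.
The design $\zero$ reveals none.
Taking action $1$ to be optimal, we write $\D^s$ for the design that reveals $s$ samples of action $1$ before the first round and nothing else.
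We call a run \emph{plain} under $\zero$ and \emph{informed} under $\D^s$.
As usual, the successive samples of each action, free or not, may be drawn in advance.
For two actions we denote them by $X_1,X_2,\dots\sim r_1$ and $Y_1,Y_2,\dots\sim r_2$.

\paragraph{Regret and non-degradation.}
For a given algorithm and instance, the regret under design $\D$ is
\[
R(\D,T)=\E_{\D}\sum_{t=1}^T\Delta_{a(t)}.
\]

\begin{definition}[\citealp{krishnamurthy}]\label{def:nd}
An algorithm is \emph{non-degrading under extra information} if, on every instance and for every design $\D$, we have $R(\D,T)\le R(\zero,T)$ for all sufficiently large $T$.
\end{definition}

We allow the threshold on $T$ to depend on both the instance and the design, which makes the property hardest to refute.

\section{\ucb{} degrades with one free sample}

Suppose that in round $t$ the learner holds $n_i$ samples of action $i$, free ones included, with average $\widehat\mu_i$.
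\ucb{} plays an action with the largest index
\[
B_i=\widehat\mu_i+\sqrt{\frac{2\log c_t}{n_i}},
\]
where $B_i=\infty$ if $n_i=0$, and ties are broken by a fixed order of the actions.
There are two natural choices of $c_t$.
The \emph{sample clock} is $c_t=\sum_i n_i$, which \citet{krishnamurthy} uses in Appendix~A to prove the theorem.
The \emph{round clock} is $c_t=t$, which appears in Section~3 of that paper.
We treat both.

\begin{theorem}\label{thm:main}
With either clock, \ucb{} violates Definition~\ref{def:nd}.
More precisely, let $K=2$ and $\mu_1>\mu_2$. Then
\[
R(\D^s,T)>R(\zero,T)\qquad\text{for every }T\ge2
\]
in each of the following cases:
\begin{itemize}
\item[\textup{(a)}] the sample clock, with $r_1=\gauss(\mu_1,1)$, $r_2=\gauss(\mu_2,1)$ and $s=1$;
\item[\textup{(b)}] the round clock, with $r_1$ the point mass at $\mu_1$, $r_2=\gauss(\mu_2,1)$ and any $s\ge1$.
\end{itemize}
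\end{theorem}

The complete proof is in Appendix~\ref{app:main}, and its two parts are independent.
Part~(a) comes from the fact that, with the sample clock, \ucb{} cannot tell a free sample from one that it played for.

\begin{lemma}[One free sample is one more round]\label{lem:shift}
With the sample clock, on every instance and for every $T\ge K-1$,
\[
R(\D^1,T)=R(\zero,T+1).
\]
\end{lemma}

The cost of the free sample is therefore exactly $\E_{\zero}\Delta_{a(T+1)}$.
All that remains is to note that the plain run can make a mistake in round $T+1$.
In part~(b), the free samples lower the index of action $1$ and change nothing else, so the plain run can never get ahead in plays of action $2$.

\subsection{The scope of the identity}

\paragraph{Other instances.}
\ucb{} never stops exploring, so Lemma~\ref{lem:shift} gives degradation well beyond Gaussian rewards.
The details are in Appendix~\ref{app:all}.

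\begin{corollary}\label{cor:all}
With the sample clock, on every instance that has a suboptimal action, $R(\D^1,T)\ge R(\zero,T)$ for all $T\ge K-1$, and the inequality is strict for infinitely many $T$.
\end{corollary}

\paragraph{More free samples.}
The ``tape regret inequality'' of \citet[Appendix~A]{krishnamurthy} asserts that, for every $s$ and every realization, the informed run plays action $2$ at least as often as the plain run.
This can fail when $s\ge2$, because a second free sample can correct an unlucky first one.
Take $s=2$, $T=3$, $X=(-10,30,30,\dots)$ and $Y=(0,0,\dots)$.
The plain run plays action $2$ twice, and the informed run plays it only once.

The lemma deduced there, which is Theorem~\ref{thm:main}(a) for all $s\ge1$ and $T>2$, fails for the same reason.
We prove the following in Appendix~\ref{app:two}.

\begin{proposition}\label{prop:two}
For the clock and the instances of Theorem~\ref{thm:main}\textup{(a)}, and for every $s\ge2$, there are infinitely many $T$ with $R(\D^s,T)<R(\zero,T)$.
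\end{proposition}

Thus $s=1$ is the only value for which part~(a) is true.

\section{Conclusion}
The degradation of \ucb{} can be read off from its initialization: one free sample of the best action lengthens the horizon by one round.
This explains the effect on every instance under the sample clock.
Under the round clock we have given a family of counterexamples, as the theorem requires, and we leave open whether every instance with a suboptimal action is one.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The sample clock}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
In its first $K$ rounds, the plain run plays each action once.
In its first $K-1$ rounds, the informed run plays each action other than $1$ once.
At these two moments, each run holds one independent sample of every action and, since $\Delta_1=0$, has incurred regret $\sum_i\Delta_i$.
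The choice of action depends only on the samples held, so the two runs continue with the same law.
With horizons $T+1$ and $T$ respectively, both have $T+1-K$ rounds left.
\end{proof}

\begin{proof}[Proof of part \textup{(a)}]
By Lemma~\ref{lem:shift},
\[
R(\D^1,T)-R(\zero,T)=\Delta_2\,\P_{\zero}\{a(T+1)=2\}.
\]
With positive probability, $X_1<-\sqrt{2\log T}$ and $Y_1,\dots,Y_T>0$.
The plain run then has $B_1<0<B_2$ in each of the rounds $3,\dots,T+1$, so $a(T+1)=2$.
\end{proof}

\subsection{The round clock}

\begin{proof}[Proof of part \textup{(b)}]
Give both runs the same sequence $Y_1,Y_2,\dots$.
Suppose that at the start of some round they have played action $2$ equally often.
Then $B_2$ is the same in both, while $B_1$ is strictly smaller in the informed run, which holds $s$ more copies of the constant $\mu_1$.
So if the plain run now plays action $2$, the informed run does too.
As counts grow by at most one per round, the plain run never gets ahead in plays of action $2$.

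With positive probability, $Y_1,\dots,Y_T>\mu_1+\sqrt{2\log T}$.
The informed run then plays action $2$ in all $T$ rounds, whereas the plain run plays action $1$ in one of its first two rounds.
Taking expectations gives $R(\D^s,T)>R(\zero,T)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:all}}\label{app:all}

\begin{proof}
Consider the plain run on a realization where the sample averages of every action converge, as they do almost surely.
Some action $j$ is played infinitely often, and so $B_j/\sqrt{2\log c_t}\to0$.
If an action $i$ were played only $n<\infty$ times, we would have $B_i/\sqrt{2\log c_t}\to1/\sqrt n>0$, and $j$ would eventually never be chosen.
Hence every action is played infinitely often, and $R(\zero,T)\to\infty$ by monotone convergence.
The non-decreasing sequence $R(\zero,T)$ therefore increases strictly infinitely often, and Lemma~\ref{lem:shift} gives both claims.
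\end{proof}

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}

\begin{proof}
Adding a constant to all rewards changes no decision, so take the means to be $\delta$ and $-\delta$, with $\delta>0$.
Give both runs the same sequences $X$ and $Y$, and let $\bar Y_n$ be the average of $Y_1,\dots,Y_n$.
Say that a run is at \emph{stage} $N$ when it holds $N$ samples in total.
Let $b(N)$ and $b'(N)$ be the values of $n_2$ at stage $N$ in the plain and informed runs. Then
\[
R(\zero,T)=2\delta\,\E b(T),\qquad R(\D^s,T)=2\delta\,\E b'(T+s).
\]
We have $b'(s)=0\le b(s)$.
Whenever $b'(N)=b(N)$, the runs hold the same samples and make the same choice.
Hence $b'(N)\le b(N)$ for all $N\ge s$.
Implicit constants below may depend on $\delta$ and $s$.

\paragraph{Step 1: $\E b(N)=O(\log N)$.}
A play of action $2$ at a stage $2\le k<N$ requires $B_1\le0$ or $B_2\ge0$.
By the Gaussian tail bound and a union bound over $n_1$, the first event has probability at most
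\[
\sum_{n\ge1}\exp\Bigl(-\frac n2\Bigl(\delta+\sqrt{2\log k/n}\Bigr)^2\Bigr)
\le\frac1k\sum_{n\ge1}e^{-n\delta^2/2}=O(1/k).
\]
Plays of the second kind occur at distinct values $n$ of $n_2$, each satisfying $\bar Y_n+\sqrt{(2\log N)/n}\ge0$.
For $n\ge8\delta^{-2}\log N$, this inequality has probability at most $e^{-n\delta^2/8}$.
Summing over $k$ and over $n$ gives the bound.

\paragraph{Step 2: $\E[b(N)-b'(N)]\ge N^{-o(1)}$.}
By the strong law of large numbers, there is a constant $C$ such that, with probability at least $1/2$,
\[
X_2+\dots+X_n\ge-C\ \ (n\ge2),\qquad
\bar Y_n>-C\ \ (n\ge1),\qquad
\bar Y_n\le-\delta/2\ \ (n\ge C).
\]
Put $L=\sqrt{2\log N}$.
Let $E_N$ be the intersection of this event with the independent event $-L-C-1\le X_1\le-L-C$. Then
\[
\P(E_N)\ge\frac{1}{2\sqrt{2\pi}}\,e^{-(L+C+1+\delta)^2/2}=N^{-1-o(1)}.
\]
On $E_N$, the plain run has $B_1\le-C<B_2$ at stages $2,\dots,N-1$, so $b(N)=N-1$.
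The informed run always has $n_1\ge2$.
For large $N$, at any stage before $N$ with $n_2\ge N/2$, its indices therefore satisfy
\[
B_2\le-\frac\delta2+\frac{L}{\sqrt{N/2}}<0,
\qquad
n_1B_1\ge-L-2C-1+2\sqrt{\log(N/2)}>0 .
\]
It plays action $1$ at every such stage, so $b'(N)\le N/2+1$ on $E_N$.
Since $b(N)\ge b'(N)$ everywhere, $\E[b(N)-b'(N)]\ge(N/2-2)\,\P(E_N)\ge N^{-o(1)}$.

\paragraph{Step 3: Comparison.}
Suppose that $R(\D^s,T)\ge R(\zero,T)$ for all large $T$.
Then $\E b'(N)\ge\E b(N-s)$ for all large $N$.
By Step~2, telescoping and Step~1,
\[
M^{1-o(1)}\le\sum_{N=M+1}^{2M}\E[b(N)-b'(N)]
\le\sum_{N=M+1}^{2M}\E[b(N)-b(N-s)]
\le s\,\E b(2M)=O(\log M),
\]
which is impossible for large $M$.
\end{proof}

\end{document}
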